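# A Hautus–Circle Criterion for Stabilizability and Data-Driven MPC with Integral Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthesis with integral quadratic constraints (IQCs) seeks one controller for all admissible uncertainties. A controller that learns the uncertainty from data can hope to need less, namely that each admissible system is stabilizable. This paper gives a test for that property for hard IQCs in small-gain form. If every constant *complex* gain allowed by the IQC leaves the linear part stabilizable, then so does every continuous causal uncertainty, whether nonlinear, time-varying or dynamic. The stabilizing input may depend on the uncertainty. No invertibility, matching or minimum-phase condition is needed. The test contains the Hautus test and the circle criterion. It is also necessary if the uncertainty may couple two copies of the plant, and it extends to block-structured uncertainties. We derive a version on noise-free input-state data. For static Lipschitz uncertainties, sufficiently fine data and small enough initial states, we obtain a predictive controller that satisfies the constraints and converges with finite cost. In an example, the tolerated gain is exponentially larger in the state dimension than that of any robust design.

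## 1. Introduction

Data-driven control distinguishes two questions (van Waarde et al., 2020). The first is whether every system consistent with the data is stabilizable. For linear systems, a Hautus test answers it. The second is whether one feedback gain stabilizes all of them. Controllers that adapt online are limited only by the first question: every compact family of stabilizable linear systems can be stabilized by one nonlinear dynamic controller (Shakouri et al., 2026).

Nonlinearities are commonly described by integral quadratic constraints (Megretski and Rantzer, 1997). Here, synthesis has concentrated on the second question, which for a norm bound is an $H_\infty$ problem (Khargonekar et al., 1990). This includes the data-driven design of Spin et al. (2026) and the min-max model predictive control (MPC) scheme of Xie, Berberich and Allgöwer (2026), which is our starting point. That scheme alternates between a gain and a multiplier, and it requires a common certificate to exist. When none exists, it says nothing about whether the plants themselves can be stabilized.

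Several partial answers to the first question are known. Without a control input, stability for all complex gains in a ball implies stability for all nonlinearities of that gain. This form of the circle criterion is the complexified Aizerman conjecture (Hinrichsen and Pritchard, 2005). With an input, the distance to uncontrollability treats constant linear perturbations (Eising, 1984; Karow and Kressner, 2009). Rajamani and Cho (1998) related its dual to observer design for Lipschitz systems. Fixed-point methods give nonlinear controllability for bounded perturbations (Lukes, 1972), or when a Gramian is assumed uniformly invertible along all trajectories (Davison and Kunze, 1970). Hautus-type tests exist for conewise linear systems with a right-invertible linear part (Camlibel et al., 2008).

In this paper, we prove that the complexified Aizerman conjecture holds for *stabilizability*, with an arbitrary linear part (Theorem 1). To our knowledge, this is new. The proof uses the fact that a hard IQC holds for every horizon. Combining all horizons gives a decreasing time-varying multiplier, and one explicit one-parameter family of such multipliers works for all plants. We then treat structured uncertainties (Theorem 2), give a test on data (Theorem 3), and prove closed-loop guarantees for static Lipschitz uncertainties (Theorem 4).

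Several ingredients are borrowed. Combining a weighted adjoint estimate with a fixed point is the Carleman method of PDE control (Fursikov and Imanuvilov, 1996). Our averaging step follows the anti-Wick proof of the sharp Gårding inequality (Lerner, 2010). Slowly raising a discount factor resembles Perdomo et al. (2021), although here it happens within one prediction horizon. The separation argument in Theorem 2 follows the lossless S-procedure (Megretski and Treil, 1993). Counting the mistakes of consistent models, as in Theorem 4, follows Ho et al. (2021).

Section 2 states the problem. Section 3 contains the results and their proofs. Section 4 compares the criterion with robust synthesis, and Section 5 concludes.

*Notations:* We write $M^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_P^2=v^*Pv$. A contraction is a matrix of norm at most one.

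## 2. Problem Setup

We consider the system

$$
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+B_\omega\omega_t,\\
z_t&=Cx_t+Du_t,\\
\omega_t&=\Delta_t(\phi_0,\dots,\phi_t),
\end{aligned}\tag{1}
$$

where $\phi_t=(x_t,u_t)$ and the real signals have arbitrary dimensions $n_x,n_u,n_\omega,n_z$. We abbreviate

$$\Theta=[A\ \ B],\qquad G=[C\ \ D],\qquad J=[I\ \ 0].$$

The uncertainty is called *static* if $\omega_t=\Delta(z_t)$.

**Assumption 1.** Each $\Delta_t$ is continuous, and for all sequences $\phi$ and all $T\ge1$,

$$\sum_{t=0}^{T-1}\big(\|z_t\|^2-\|\omega_t\|^2\big)\ge0. \tag{2}$$

**Remark 1.** Other hard IQCs reduce to (2). Append the state of the IQC filter, if there is one, to $x$. The summand is then a quadratic form in $(\phi,\omega)$. Suppose it is negative definite in $\omega$ and has exactly $n_\omega$ negative eigenvalues, as for a sector. Completing the square gives $\|G'\phi\|^2-\|M(\omega-F\phi)\|^2$ with $M$ invertible, which is (2) in new variables.

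For steering a given $x_0$, it suffices that (2) holds along the trajectories from $x_0$. Indeed, project each $\omega_t$ in turn onto the ball of radius $(\sum_{k\le t}\|z_k\|^2-\sum_{k<t}\|\omega_k\|^2)^{1/2}$. This enforces Assumption 1 and leaves those trajectories unchanged.

We use the stage cost $\|\phi\|^2$. We call (1) *stabilizable* with bound $c$ if for every $x_0$ some input sequence achieves

$$\sum_{t=0}^\infty\|\phi_t\|^2\le c\|x_0\|^2. \tag{3}$$

The input may depend on $\Delta$. The test that we study is the following.

**Condition (H).** For all $\lambda\in\mathbb C$ with $|\lambda|\ge1$ and all contractions $\delta\in\mathbb C^{n_\omega\times n_z}$,

$$\operatorname{rank}\,[\,A+B_\omega\delta C-\lambda I\quad B+B_\omega\delta D\,]=n_x .$$

For $B_\omega=0$, this is the Hautus test. For $B=0$ and $D=0$, it is the circle criterion. Real gains would not be enough.

**Example 1.** Let $x^1_{t+1}=-2x^2_t+u_t$, $x^2_{t+1}=2x^1_t+\omega_t$ and $z_t=u_t$. Every real constant gain gives a controllable system. For $\omega_t=(-1)^tz_t$, however, $|x_t^1+(-1)^tx_t^2|$ doubles at every step, whatever the input. Condition (H) detects this at $\delta=\pm\mathrm i$.

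The *$p$-fold system* is obtained by replacing each matrix $M$ in (1) by $I_p\otimes M$. Its uncertainty acts on the stacked signals and may couple the copies. We identify two real copies with one complex copy.

In Sections 3.3 and 3.4, the matrices $B_\omega,C,D$ are known, while $\Delta$ and the true matrix $\Theta_s$ are not. A noise-free trajectory starting at time zero provides

$$\Phi=[\phi^d_0\ \cdots\ \phi^d_{T_f-1}],\quad X_+=[x^d_1\ \cdots\ x^d_{T_f}],\quad X_-=J\Phi,\quad Z=G\Phi .$$

For static $\Delta$, the columns may come from different experiments. Our goal is to certify that all consistent systems are stabilizable, and to regulate the true one within a constraint set containing the ball $\|\phi\|\le R$.

## 3. Stabilizability and data-driven MPC with IQCs

Section 3.1 proves the criterion, and Section 3.2 extends it to structured uncertainties. Section 3.3 expresses it in terms of data. Section 3.4 presents the controller and its guarantees.

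### 3.1 The Hautus–circle criterion

We first turn (H) into a matrix inequality on the closed unit disc.

**Lemma 1.** Suppose (H) holds for all $\Theta$ in a compact set. Then there are $\sigma,\mu>0$ and $\kappa\in(0,1)$ such that, with $W=G^\top G+\sigma I$,

$$(J-\nu\Theta)W^{-1}(J-\nu\Theta)^*-\kappa^{-2}|\nu|^2B_\omega B_\omega^\top\succeq\mu I \tag{4}$$

for all these $\Theta$ and all complex $|\nu|\le1$.

*Proof.* We claim that, for some $\sigma>0$, the left side with $\kappa=1$ is always positive definite. Compactness then provides $\mu$ and $\kappa$.

Otherwise there are $\sigma_j\to0$, $\Theta_j$, $\nu_j$ and unit vectors $\eta_j$ such that $v_j=(J-\nu_j\Theta_j)^*\eta_j$ satisfies

$$v_j^*W_j^{-1}v_j\le|\nu_j|^2\|B_\omega^\top\eta_j\|^2 .$$

Put $\xi_j=W_j^{-1}v_j$ and $\zeta_j=G\xi_j$. Then

$$v_j=G^\top\zeta_j+\sigma_j\xi_j,\qquad v_j^*W_j^{-1}v_j=\|\zeta_j\|^2+\sigma_j\|\xi_j\|^2 .$$

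Hence $\zeta_j$ is bounded and $\sigma_j\xi_j\to0$. Along a subsequence, we obtain a limit with $\|\eta\|=1$,

$$\eta^*(J-\nu\Theta)=\zeta^*G, \tag{5}$$

and $\|\zeta\|\le|\nu|\|B_\omega^\top\eta\|$. Here $\nu\ne0$, since otherwise $\zeta=0$ and (5) gives $\eta=0$. The norm bound gives $\zeta^*=\nu\eta^*B_\omega\delta$ for some contraction $\delta$. Then (5) reads $\eta^*(\Theta+B_\omega\delta G-\nu^{-1}J)=0$, which contradicts (H). ∎

Next we define the multiplier. For $K>0$, let $\alpha$ be a random discount factor with density $Ke^{-Ks}$ on $[0,1)$ and an atom of mass $e^{-K}$ at $1$. Set

$$\tau_k=\mathbb E[\alpha^k],\qquad a_k=\tau_{k+1}/\tau_k,\qquad a_{-1}=0 .$$

The following lemma shows that the effective discount factor $a_k$ rises slowly from zero, while the total discount stays bounded.

**Lemma 2.** We have $1=\tau_0\ge\tau_1\ge\dots\ge e^{-K}$, and $0\le a_k-a_{k-1}\le1/K$ for all $k\ge0$.

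*Proof.* The first claim follows from $0\le\alpha\le1$ and the atom. The Cauchy–Schwarz inequality gives $\tau_k^2\le\tau_{k-1}\tau_{k+1}$, so $a_k$ is nondecreasing. Since $\mathbb P(\alpha>s)=e^{-Ks}$ on $[0,1)$,

$$\tau_{k+1}=(k+1)\int_0^1s^ke^{-Ks}\,ds=\frac{k+1}{K}\big(\tau_k-e^{-K}\big).$$

Thus $a_k=(k+1)\beta_k/K$, where $\beta_k=1-e^{-K}/\tau_k\in[0,1]$ is nonincreasing. Hence $a_k-a_{k-1}\le\beta_k/K\le1/K$. ∎

Given a state $x$, a horizon $N\ge1$ and a sequence $\bar\omega=(\bar\omega_0,\dots,\bar\omega_{N-1})$, consider the quadratic program

$$
\begin{aligned}
\min_{\bar\phi_0,\dots,\bar\phi_N}\ &\sum_{k=0}^N\tau_k\|\bar\phi_k\|_W^2\\
\text{s.t. }\ &J\bar\phi_0=x,\qquad J\bar\phi_{k+1}=\Theta\bar\phi_k+B_\omega\bar\omega_k\quad(0\le k<N).
\end{aligned}\tag{6}
$$

It is feasible, and its unique minimizer is linear in $(x,\bar\omega)$. Write $\|\bar\omega\|_\tau^2=\sum_{k<N}\tau_k\|\bar\omega_k\|^2$. The next lemma is the central estimate. It says that this noncausal planner has weighted gain less than one.

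**Lemma 3.** Suppose (4) holds and $K\ge2\|\Theta W^{-1}\Theta^\top\|/\mu$. Then the optimal value of (6) is at most

$$\frac2\mu\|x\|^2+\kappa^2\|\bar\omega\|_\tau^2. \tag{7}$$

*Proof.* The left side of (4) equals $H_0-\bar\nu H_1-\nu H_1^\top+|\nu|^2H_2$, where

$$H_0=JW^{-1}J^\top,\quad H_1=JW^{-1}\Theta^\top,\quad H_2=\Theta W^{-1}\Theta^\top-\kappa^{-2}B_\omega B_\omega^\top .$$

Let $\nu=\sqrt\alpha\,e^{\mathrm i\vartheta}$, with $\vartheta$ uniform on $[0,2\pi)$ and independent of $\alpha$. Then $\mathbb E[\bar\nu^j\nu^k]$ equals $\tau_k$ if $j=k$ and zero otherwise.

Take any $y_0,\dots,y_N\in\mathbb R^{n_x}$ and set $y_{N+1}=0$. Evaluate (4) at the vector $\sum_k\tau_k^{-1/2}\nu^ky_k$ and take expectations. This gives

$$\sum_{k=0}^N\Big(y_k^\top H_0y_k-2\sqrt{a_k}\,y_k^\top H_1y_{k+1}+a_k\,y_k^\top H_2y_k\Big)\ge\mu\sum_{k=0}^N\|y_k\|^2. \tag{8}$$

Define

$$\mathcal Q(y)=\sum_{k=0}^N\big\|J^\top y_k-\sqrt{a_k}\,\Theta^\top y_{k+1}\big\|^2_{W^{-1}} .$$

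Expanding $\mathcal Q(y)-\kappa^{-2}\sum_ka_k\|B_\omega^\top y_{k+1}\|^2$ yields the left side of (8), except that the coefficient of $y_k^\top H_2y_k$ is $a_{k-1}$. By Lemma 2 and $H_2\preceq\Theta W^{-1}\Theta^\top$, we have $(a_k-a_{k-1})H_2\preceq\frac\mu2I$. Therefore

$$\mathcal Q(y)\ge\frac\mu2\|y_0\|^2+\kappa^{-2}\sum_{k<N}a_k\|B_\omega^\top y_{k+1}\|^2. \tag{9}$$

In the variables $\psi_k=\sqrt{\tau_k}\,\bar\phi_k$, problem (6) minimizes $\sum_k\|\psi_k\|_W^2$ subject to

$$J\psi_0=x,\qquad J\psi_{k+1}-\sqrt{a_k}\,\Theta\psi_k=\sqrt{a_k\tau_k}\,B_\omega\bar\omega_k .$$

By Lagrange duality, its value is

$$\max_y\ \Big\{2y_0^\top x+2\sum_{k<N}\big(\sqrt{\tau_k}\,\bar\omega_k\big)^\top\big(\sqrt{a_k}\,B_\omega^\top y_{k+1}\big)-\mathcal Q(y)\Big\}.$$

Insert (9) and apply $2v^\top w-s\|w\|^2\le\|v\|^2/s$ to each term. This gives (7). ∎

Let $\mathcal T(\bar\omega)=\big(\Delta_k(\bar\phi_0,\dots,\bar\phi_k)\big)_{k<N}$, where $\bar\phi$ solves (6). At a fixed point of $\mathcal T$, the plan $\bar\phi$ is a trajectory of (1). We can now state the main result.

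**Theorem 1.** The following statements are equivalent.

- (a) Condition (H) holds.
- (b) For every $p\ge1$, the $p$-fold system is stabilizable for every uncertainty satisfying Assumption 1.
- (c) The 2-fold system is stabilizable for every constant real contraction.

If they hold, take $\sigma,\mu,\kappa,K$ from Lemmas 1 and 3, and set

$$c=\frac{2e^K}{\sigma\mu}.$$

Then, for every uncertainty satisfying Assumption 1:

i) The map $\mathcal T$ has a fixed point for every $x$ and $N$, and each fixed point satisfies $\sum_{k=0}^N\|\bar\phi_k\|^2\le c\|x\|^2$. The system is stabilizable with bound $c$.

ii) If $\Delta$ is static, a time-invariant, possibly discontinuous state feedback achieves $\|x_t\|^2\le c(1-1/c)^t\|x_0\|^2$ for all $x_0$.

iii) If (2) also holds for the differences of any two signal pairs $(z,\omega)$, then $\mathcal T$ is $\kappa$-Lipschitz in $\|\cdot\|_\tau$.

*Proof.* Assume (a). Let $\bar z_k=G\bar\phi_k$, and let $S_T\ge0$ be the sum (2) for the pair $(\bar z,\mathcal T(\bar\omega))$. Summation by parts gives

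$$\|\bar z\|_\tau^2-\|\mathcal T(\bar\omega)\|_\tau^2=\tau_{N-1}S_N+\sum_{T=1}^{N-1}(\tau_{T-1}-\tau_T)S_T\ge0 .$$

Since $\|\bar\phi_k\|_W^2=\|\bar z_k\|^2+\sigma\|\bar\phi_k\|^2$, Lemma 3 yields

$$\|\mathcal T(\bar\omega)\|_\tau^2+\sigma\sum_{k=0}^N\tau_k\|\bar\phi_k\|^2\le\frac2\mu\|x\|^2+\kappa^2\|\bar\omega\|_\tau^2. \tag{10}$$

Hence the continuous map $\mathcal T$ sends the ball $\|\bar\omega\|_\tau^2\le2\|x\|^2/(\mu(1-\kappa^2))$ into itself. Brouwer's theorem gives a fixed point. At any fixed point, (10) and $\tau_k\ge e^{-K}$ give the finite-horizon bound in i).

This bound does not depend on $N$. A diagonal subsequence of the plans therefore converges at every time as $N\to\infty$. By continuity of the maps $\Delta_t$, the limit is a trajectory of (1), and it satisfies (3). This proves i).

For ii), let $V(x)$ be the infimum of the cost in (3) from $x_0=x$. The same diagonal argument shows that it is attained, and $\|x\|^2\le V(x)\le c\|x\|^2$. Applying the first input of a minimizer gives

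$$V(x_{t+1})\le V(x_t)-\|x_t\|^2\le(1-1/c)V(x_t).$$

For iii), the difference of two plans solves (6) with data $(0,\bar\omega-\bar\omega')$. The derivation of (10) applies to this difference and gives the claim.

Inequality (4) holds for the $p$-fold system with the same constants, so (a) implies (b). Clearly (b) implies (c).

Finally, suppose (H) fails at $(\lambda,\delta)$, with left null vector $\eta\ne0$. On the 2-fold system, viewed as one complex copy, $\omega=\delta z$ is a constant real contraction. It gives $\eta^*x_{t+1}=\lambda\eta^*x_t$ for every input, so (c) fails. ∎

For a single real copy, Theorem 1 asserts that (H) is sufficient, and we do not claim that it is necessary. Statement (c) shows that no weaker sufficient condition is invariant under replication of the plant.

Under iii), for example when $\Delta$ is static and 1-Lipschitz, Algorithm 1 converges globally at rate $\kappa$. Each step solves a linear-quadratic problem with the same matrices, and the multiplier is never updated. Without iii), Theorem 1 gives existence only.

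> **Algorithm 1** (Computing a stabilizing plan)
>
> **Input:** $x$, $N$, and a model $(\Theta,\Delta)$.
>
> 1. Set $\bar\omega=0$.
> 2. Solve (6) for $\bar\phi$.
> 3. Replace $\bar\omega$ by $\mathcal T(\bar\omega)$ and return to step 2.

### 3.2 Structured uncertainties

Now let $\omega$ and $z$ consist of $m$ blocks, with $B_\omega=[B_1\ \cdots\ B_m]$ and $z^i=G_i\phi$. We call an uncertainty *structured* if Assumption 1 holds for each pair $(z^i,\omega^i)$. In the $p$-fold system, block $i$ collects the $i$-th blocks of all copies.

**Condition (S).** For every $r\in(0,1]$, there is $d\in(0,\infty)^m$ such that

$$\sum_{i=1}^md_i\big(\|\zeta_i\|^2-r^2\|B_i^\top\eta\|^2\big)>0 \tag{11}$$

for all $|\nu|=r$ and all nonzero complex solutions $(\eta,\zeta)$ of (5).

For each $r$, this condition is convex in $d$ and contains no controller variable. The scalings may depend on $r$. The next theorem shows that the condition is exact up to replication.

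**Theorem 2.** Condition (S) holds if and only if, for every $p\ge1$, the $p$-fold system is stabilizable for every structured uncertainty. In that case, one bound $c$ serves for all of them.

*Proof. Sufficiency.* At $r=0$, inequality (11) holds for every $d$, because $\zeta=0$ forces $\eta=0$. The set of admissible pairs $(r^2,d)$ is relatively open, by compactness of the unit solutions of (5). It is also convex in $d$. A partition of unity therefore gives a positive Lipschitz function $d(\alpha)$ on $[0,1]$ that is admissible at $r^2=\alpha$ and constant on some interval $[1-\epsilon,1]$.

Apply the compactness argument of Lemma 1 to the scaled blocks $d_i(|\nu|^2)^{-1/2}G_i$ and $d_i(|\nu|^2)^{1/2}B_i$. Its limit would contradict (11). Hence (4) holds with $W$ and $B_\omega B_\omega^\top$ replaced by

$$W(\alpha)=\sum_i\frac{G_i^\top G_i}{d_i(\alpha)}+\sigma I\qquad\text{and}\qquad\sum_id_i(\alpha)B_iB_i^\top,\qquad\alpha=|\nu|^2 .$$

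The matrices $H_0,H_1,H_2$ are now Lipschitz functions of $\alpha$ that do not depend on $K$. With $\mathbb E_k[g]=\mathbb E[\alpha^kg(\alpha)]/\tau_k$, the averaging step gives (8) with the matrices $\mathbb E_k[H_0]$, $\mathbb E_{k+1}[H_1]$ and $\mathbb E_{k+1}[H_2]$.

Under $\mathbb E_k$, the variable $\alpha$ has mean $a_k$ and variance $a_k(a_{k+1}-a_k)\le1/K$. By Lemma 2, the three coefficients in (8) therefore differ from

$$H_0(a_k),\qquad\sqrt{a_k}\,H_1(a_k),\qquad a_{k-1}H_2(a_{k-1})$$

by $O(K^{-1/2})$, uniformly in $k$. For large $K$, the total error is at most $\frac\mu2\sum_k\|y_k\|^2$. The duality step of Lemma 3 then shows that (6), with $W(a_k)$ at stage $k$, has value at most

$$\frac2\mu\|x\|^2+\kappa^2\sum_{i}\sum_{k<N}\tau_k^i\|\bar\omega^i_k\|^2,\qquad\tau^i_k=\frac{\tau_k}{d_i(a_k)} .$$

Its stage cost is $\sum_i\tau_k^i\|\bar z_k^i\|^2+\sigma\tau_k\|\bar\phi_k\|^2$.

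Each sequence $\tau^i$ is nonincreasing for large $K$. Indeed, $\tau^i_{k+1}/\tau^i_k=a_kd_i(a_k)/d_i(a_{k+1})$. This equals $a_k\le1$ if $a_k\ge1-\epsilon$, and it is at most $(1-\epsilon)(1+O(1/K))$ otherwise.

Summation by parts in each block now gives (10) for the norm with weights $\tau^i_k$. The fixed-point and limit arguments of Theorem 1 apply unchanged. None of the constants depends on $p$.

*Necessity.* Suppose (S) fails at $r$. Let $\mathcal C\subset\mathbb R^m$ be the compact set of vectors $(\|\zeta_i\|^2-r^2\|B_i^\top\eta\|^2)_i$ arising from unit solutions of (5) with $|\nu|=r$. Its convex hull meets the nonpositive orthant. Otherwise, strict separation would give $d\ge0$ satisfying (11), and a small perturbation would make $d$ positive.

Hence there are finitely many nonzero solutions $(\nu_j,\eta_j,\zeta_j)$ with $|\nu_j|=r$ and

$$\sum_j\|\zeta_{j,i}\|^2\le r^2\sum_j\|B_i^\top\eta_j\|^2\quad\text{for all }i. \tag{12}$$

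In particular, not all $\eta_j$ vanish. Take one complex copy of the plant for each $j$, with state $x_t^{(j)}$, and put $s_t=\sum_j\nu_j^t\eta_j^*x_t^{(j)}$. By (5),

$$s_{t+1}-s_t=\sum_i\big(e_{i,t}^*\omega^i_t-g_{i,t}^*z^i_t\big),$$

where $e_{i,t}$ stacks the vectors $\bar\nu_j^{\,t+1}B_i^\top\eta_j$ and $g_{i,t}$ stacks the vectors $\bar\nu_j^{\,t}\zeta_{j,i}$.

By (12), $\|g_{i,t}\|\le\|e_{i,t}\|$. Thus $\omega^i_t=e_{i,t}g_{i,t}^*z_t^i/\|e_{i,t}\|^2$, taken as zero if $e_{i,t}=0$, is a structured uncertainty. It keeps $s_t$ constant for every input. Since $r\le1$, no initial state with $s_0\ne0$ can be driven to the origin. ∎

### 3.3 Data-driven system characterization

We return to a single block. Following Xie et al. (2026), we apply (2) with $T=T_f$ to the data. The true matrix $\Theta_s$ then lies in

$$\Sigma_{\mathbb C}=\big\{\Theta:\ X_+=\Theta\Phi+B_\omega\Omega\ \text{ for some }\Omega\text{ with }\|\Omega\|_F\le\|Z\|_F\big\},$$

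where $\Theta$ and $\Omega$ may be complex. Let $\Sigma$ be the set of real members. For $B_\omega=0$, the following test reduces to the rank test of van Waarde et al. (2020).

**Theorem 3.** Let Assumption 1 hold. Suppose that, for all $|\lambda|\ge1$ and all complex contractions $\delta$,

$$(X_++B_\omega\delta Z-\lambda X_-)(X_++B_\omega\delta Z-\lambda X_-)^*\succ\|Z\|_F^2\,B_\omega B_\omega^\top. \tag{13}$$

Then every $\Theta\in\Sigma_{\mathbb C}$ satisfies (H). In particular, (1) is stabilizable for every $\Theta\in\Sigma$ and every uncertainty satisfying Assumption 1. Conversely, if $n_\omega=1$ and every $\Theta\in\Sigma_{\mathbb C}$ satisfies (H), then (13) holds.

*Proof.* Write $Y=X_++B_\omega\delta Z-\lambda X_-$ and $M_\Theta=\Theta+B_\omega\delta G-\lambda J$. For $\Theta\in\Sigma_{\mathbb C}$, we have $Y=M_\Theta\Phi+B_\omega\Omega$. If $\eta^*M_\Theta=0$ with $\eta\ne0$, then

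$$\|\eta^*Y\|\le\|Z\|_F\|\eta^*B_\omega\|, \tag{14}$$

which contradicts (13). Thus (H) holds, and Theorem 1 applies.

Conversely, let $n_\omega=1$, and suppose (14) holds for some $\lambda$, $\delta$ and $\eta\ne0$. Put $g=\eta^*M_{\Theta_s}$ and $e=\eta^*B_\omega$.

If $e\ne0$, then $\Theta=\Theta_s-B_\omega g/e$ explains the data with $\Omega=\eta^*Y/e$. By (14), it belongs to $\Sigma_{\mathbb C}$. If $e=0$, then $g\Phi=0$, so $\Theta=\Theta_s-\eta g/\|\eta\|^2$ belongs to $\Sigma_{\mathbb C}$. In both cases $\eta^*M_\Theta=0$, and (H) fails. ∎

### 3.4 Data-driven MPC and closed-loop guarantees

To exploit Theorem 1, a controller must learn the uncertainty. We therefore restrict it as follows.

**Assumption 2.** The uncertainty is static, satisfies $\|\Delta(z)\|\le\|z\|$, and has a known Lipschitz constant $L$. The matrix $\Theta_s$ lies in a known compact set $\Sigma_0$ of real matrices satisfying (H).

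If $\Phi$ has full row rank and (13) holds, one may take $\Sigma_0=\Sigma$. No common feedback gain or Lyapunov function is required.

Let $\mathcal F$ be the set of maps $f(\phi)=\Theta\phi+B_\omega\Delta(G\phi)$ allowed by Assumption 2. They vanish at zero and share a Lipschitz constant $\Lambda\ge1$. By Lemma 1 and Theorem 1, they also share the constants $\sigma,\mu,\kappa,K$ and $c$. Fix an integer $N\ge16c$.

Let $\mathcal F_t$ consist of the members of $\mathcal F$ that reproduce the offline data and all transitions observed up to time $t$. The resolution of the offline data is

$$h=\sup\{\|f(\phi)-f'(\phi)\|:\ f,f'\in\mathcal F_0,\ \|\phi\|\le R\}.$$

For example, $h\le2\Lambda\epsilon$ if the columns of $\Phi$ form an $\epsilon$-net of this ball.

> **Algorithm 2** (Data-driven MPC)
>
> 1. Measure $x_t$ and choose any $\hat f\in\mathcal F_t$.
> 2. For the model $\hat f$ and $x=x_t$, take a plan $\bar\phi_k=(\bar x_k,\bar u_k)$ at a fixed point of $\mathcal T$.
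> 3. Let $l\in\{1,\dots,N\}$ be the first index with $\|\bar x_l\|\le\|x_t\|/4$.
> 4. Apply $\bar u_0,\dots,\bar u_{l-1}$, record the transitions, increase $t$ by $l$, and return to step 1.

**Theorem 4.** Let Assumption 2 hold. There are constants $c_1,c_2$, depending only on $c$, $\Lambda$, $N$ and $n_x+n_u$, such that if $c_1(\|x_0\|+h)\le R$, then:

i) every step of Algorithm 2 is feasible;

ii) $\|\phi_t\|\le c_1(\|x_0\|+h)$ for all $t$, so the constraints are satisfied;

iii) $\sum_{t}\|\phi_t\|^2\le c_2(\|x_0\|^2+h^2)$, and in particular $x_t\to0$.

*Proof.* The true map $f$ lies in every $\mathcal F_t$, and Theorem 1 provides the plan. Since $\sum_{k=1}^N\|\bar x_k\|^2\le c\|x_t\|^2$ and $N\ge16c$, the index $l$ exists. This proves i).

Let $s_j$ be the norm of the state at the start of cycle $j$. Let $e_j$ be the largest value of $\|f(\phi_t)-\hat f(\phi_t)\|$ during that cycle. A cycle has at most $N$ steps, and its inputs have norm at most $\sqrt c\,s_j$. If it starts at time $t$, then

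$$\|x_{t+k+1}-\bar x_{k+1}\|\le\Lambda\|x_{t+k}-\bar x_k\|+e_j .$$

Hence there is $b\ge1$, depending only on $c,\Lambda,N$, such that throughout the cycle

$$\|\phi_t\|\le bs_j,\qquad s_{j+1}\le bs_j,\qquad s_{j+1}\le s_j/4+be_j. \tag{15}$$

Set $c_1=2b^2$ and $\bar s=\max\{\|x_0\|,2bh\}$, so that $b\bar s\le c_1(\|x_0\|+h)\le R$. If $s_j\le\bar s$, the cycle stays in the ball of radius $R$. Then $e_j\le h$, and (15) gives $s_{j+1}\le\bar s$. Induction proves ii).

Call cycle $j$ a *miss* if $e_j>s_j/(4b)$. A miss has $0<s_j<4bh$, and every other cycle has $s_{j+1}\le s_j/2$.

The map $f-\hat f$ is $2\Lambda$-Lipschitz and vanishes at all points visited in earlier cycles. Each miss therefore visits a point at distance more than $s_j/(8b\Lambda)$ from all of them. For any $s>0$, the misses with $s_j\in(s/2,s]$ thus give points in a ball of radius $bs$ with mutual distances above $s/(16b\Lambda)$. By comparing volumes, their number is at most $M=(1+32b^2\Lambda)^{n_x+n_u}$.

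Summing over $s=4bh\,2^{-i}$, $i\ge0$, gives

$$\sum_{j\text{ miss}}s_j^2\le\tfrac43M(4bh)^2 .$$

We have $s_{j+1}^2\le b^2s_j^2$ for a miss and $s_{j+1}^2\le s_j^2/4$ otherwise. It follows that

$$\sum_js_j^2\le\tfrac43\Big(\|x_0\|^2+\tfrac43b^2M(4bh)^2\Big).$$

By (15), the total cost is at most $Nb^2\sum_js_j^2$. This proves iii). ∎

For $h>0$, Theorem 4 gives convergence with a transient of order $\|x_0\|+h$. It does not assert Lyapunov stability.

If $L=1$ and $\Sigma_0$ is convex, step 1 reduces to a convex feasibility problem. One seeks $\Theta\in\Sigma_0$ and values $\omega_i$ that explain the transitions and satisfy $\|\omega_i\|\le\|z_i\|$ and $\|\omega_i-\omega_j\|\le\|z_i-z_j\|$. Kirszbraun's theorem extends these values to a 1-Lipschitz map vanishing at zero. Algorithm 1 then converges to the plan in step 2.

## 4. Example

Let $n$ be even and $g_k=2\sqrt{1-k/n}$. Consider the single-input chain

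$$x^1_{t+1}=g_0u_t+\gamma\omega^1_t,\qquad x^{k+1}_{t+1}=g_kx^k_t+\gamma\omega^{k+1}_t\quad(1\le k<n),$$

with $z_t=(x_t,u_t)$. The uncertainty reads every variable and enters every equation, so the input cannot cancel it.

*The criterion.* A direct computation gives $AA^\top+BB^\top-A^\top A=\frac4nI$. Therefore, for every complex $\lambda$,

$$(\Theta-\lambda J)(\Theta-\lambda J)^*=(A-\lambda I)^*(A-\lambda I)+\tfrac4nI. \tag{16}$$

Thus (H) holds whenever $\gamma<2/\sqrt n$. By Theorem 1, the chain is then stabilizable for every uncertainty satisfying Assumption 1.

*Robust synthesis.* Put $q=n/2$ and $\Gamma=g_1\cdots g_q\ge2^{n/4}$. Let $\omega^1_t=\pm x_t^{q+1}$, with all other components zero. Then $x^{q+1}_{t+q}=\Gamma x_t^1$. Against any deterministic causal controller, the signs can be chosen successively so that $|x^1_{t+q+1}|\ge\gamma\Gamma|x_t^1|$.

Hence, once $\gamma\ge2^{-n/4}$, no such controller stabilizes all uncertainties in Assumption 1. Every robust certificate based only on (2) is then infeasible, even with $A$ and $B$ known. For $n=100$, robust synthesis fails at $\gamma=3\cdot10^{-8}$, while Theorem 1 applies for all $\gamma<0.2$.

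*The cost bound.* Take $\gamma=0$ and $\sigma=1$, so that $W=2I$. Then (4) holds with $\mu=1/(8n)$: use (16) for $|\nu|\ge1/4$, and $\|A\|\le2$ otherwise. We may thus take $K=32n$, which gives $c=16ne^{K}$. Starting from the first unit vector, every input incurs a cost of at least $\Gamma^2\ge2^{K/64}$. The exponential dependence of $c$ on $K$ therefore cannot be removed.

## 5. Conclusion

We showed that a Hautus test over complex gains guarantees stabilizability for every continuous causal uncertainty satisfying a hard small-gain IQC. The test and its structured version are exact when copies of the plant may be coupled. It can be certified from noise-free data. For static Lipschitz uncertainties and sufficiently fine data, it leads to a locally convergent constrained MPC scheme that needs no robustly stabilizing gain. Noisy measurements and shorter horizons for specific plant classes remain open.
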